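# Estimating Graphlet Statistics via Random Walk at the Optimal Query Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The concentration of a graphlet is its share of the connected $k$-node induced subgraphs of a network. When the network can only be crawled, concentrations are estimated with random walks. The guarantee of Chen, Li, Wang and Lui, like its successors, grows with the large degrees of the graph and linearly with $1/(\epsilon^2c)$, where $c$ is the concentration and $\epsilon$ the relative error. We give a new estimator. On any connected graph with at most $N$ nodes and relaxation time at most $t$, it succeeds with probability $1-\delta$ after

$$
O_k\!\left(t\left[\frac{N}{(\epsilon^2cN)^{1/\rho}}+\frac{N}{(\epsilon^2N)^{1/(k-1)}}\right]\log\frac1\delta\right)
$$

queries, whenever $\epsilon^2cN\ge1$. Here $\rho$ is the fractional edge cover number of the graphlet, and nothing is assumed about the degrees. For constant $\delta$, we prove that this bound, capped at $N$, is optimal up to a constant factor in $N,t,\epsilon$ and $c$ simultaneously. Optimality holds for every $k\ge3$ and every graphlet other than the path, even against crawlers that obtain a whole neighbor list with one query.

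## 1. Introduction

Graphlets are small connected induced subgraphs, and their relative frequencies summarize the local structure of a network. The clustering coefficient is a function of the 3-node frequencies, and larger graphlets serve as features for comparing networks. Online social networks usually expose their topology only through an API, so these statistics must be inferred from a crawl.

**Research Problem.** A crawler is given one node and may ask about nodes it has already seen. How many queries does it need to estimate a graphlet concentration within a factor $1\pm\epsilon$?

**Challenges.** A few hubs may carry most of the $k$-node subgraphs, so the denominator of the concentration has large variance. A few small dense regions may carry most copies of the graphlet, so the numerator has large variance for a different reason. Both kinds of structure may lie behind bottlenecks. Finally, the number of edges is unknown, and so are the probabilities with which nodes are sampled.

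### 1.1 Related Works and Existing Problems

Let $m$ be the number of edges, $\Delta$ the maximum degree, and $C^k_i$ the number of copies of the $i$-th graphlet. Chen, Li, Wang and Lui [7] collect samples from consecutive steps of a walk on $G^{(d)}$, the graph of connected $d$-node subgraphs. Their main theorem says that

$$
O\!\left(\frac W\Lambda\cdot\frac{\tau}{\epsilon^2}\log\frac{\|\varphi\|}{\delta}\right)\tag{1}
$$

steps suffice. Here $\tau$ is the mixing time on $G^{(d)}$, $1/W$ is the least stationary probability of a block of $k-d+1$ states, $\Lambda=O(C_i^k)$ is a weighted graphlet count, and $\|\varphi\|$ depends on the initial distribution.

Later methods walk on $G$ and extend the visited nodes locally [8, 13, 15]. For instance, the lifting estimator of Paramonov, Shemetov and Sharpnack [15] has relative variance $O(m\Delta^{k-2}/C_i^k)$ per sample. Bressan [6] determined the worst-case mixing time of the graphlet walk up to logarithmic factors. He obtained nearly uniform samples in time $\tilde O(\tau(\Delta/d_{\min})^{k-2})$ each, where $\tau$ now refers to $G$ and $d_{\min}$ is the minimum degree. A single hub makes the bounds of [6, 7, 15] linear in $N$ once $\epsilon^2c\le N^{-1/(k-1)}$ (Section 5). Crawling algorithms for counting triangles [5] and near-cliques [4] treat particular patterns, with guarantees that involve further graph parameters.

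More is known when independent uniform edges are available. Assadi, Kapralov and Khanna [2] count copies of a pattern $H$ with $\tilde O(m^{\rho(H)}/\#H)$ queries. Aliakbarpour et al. [1] count stars. Fan and Shin [10] recently found the optimal dependence on $\epsilon$ for degree moments. In particular, they estimate the $p$-th moment with $O(N^{1-1/p}\epsilon^{-2/p})$ queries. The second term of our bound is this rate with $p=k-1$.

We use several earlier ideas:

- Growing a subgraph from a node of largest degree follows Bressan [6].
- Merging crawled nodes into a supernode is due to Avrachenkov, Ribeiro and Sreedharan [3], and was applied to subgraph counts in [16].
- Fan and Shin [10] reduce variance by counting an observed node only once. They also estimate $m$ from visits to an observed set, and hide about $\epsilon^{-2}$ stars in a lower bound.
- The entropy and blow-up arguments for $\rho$ go back to Friedgut and Kahn [11].
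- Crawling lower bounds linear in the mixing time were proved for node sampling by Chierichetti and Haddadan [9].

### 1.2 Our Contributions

**Probing.** We launch short branching processes from the nodes of a random walk, at constant average cost. The main structural result (Theorem 4) says that these processes find the nodes responsible for many copies of a graphlet. They need no knowledge of the graphlet, so one run serves all $k$-node types.

**Improved guarantee.** Theorem 5 replaces (1) by the bound in the abstract. The dependence on the concentration falls from $1/c$ to $c^{-1/\rho}$, which is $c^{-2/k}$ for cliques and cycles. For bounded relaxation time and constant $\delta$, the cost is $o(N)$ whenever $\epsilon^2cN\to\infty$.

**Optimality.** Theorem 6 gives a matching lower bound for all adaptive crawlers and all graphlets except paths. For paths it matches the second term only.

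Section 2 fixes notation. Section 3 presents the estimator and Section 4 the lower bound. Section 5 compares guarantees, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminary

### 2.1 Notations and Definitions

Fix $k\ge3$ and write $p=k-1$. All implicit constants depend only on $k$. The graph $G=(V,E)$ is simple and connected, with $k\le|V|\le N$ and $m$ edges. We write $d_v$ for the degree of $v$, and put $\mathrm{vol}(A)=\sum_{v\in A}d_v$ and $M=\sum_vd_v^p$. Hölder's inequality gives

$$
2m\le N^{1-1/p}M^{1/p}.\tag{2}
$$

**Problem definition.** Let $g_1^k,g_2^k,\dots$ be the connected $k$-node graphs up to isomorphism. Let $C_i^k$ count the node sets of $G$ that induce $g_i^k$, and let $C^k=\sum_iC_i^k$. The quantity to be estimated is $c_i^k=C_i^k/C^k$.

**Access model.** The algorithm receives an arbitrary start node and can query only nodes it has seen. A *local query* returns a degree, a uniformly random neighbor, or whether two nodes are adjacent. This is the model of [5]. A *list query* returns the identifiers of all neighbors of a node, and can simulate any local query. The upper bound uses local queries, and the lower bound allows list queries.

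**Definition 1.** For a connected $k$-node graph $H$, let

$$
\rho(H)=\max\Big\{\sum_jx_j:\ x\ge0,\ x_j+x_{j'}\le1\text{ for all }jj'\in E(H)\Big\}.
$$

By linear programming duality this is the fractional edge cover number. It satisfies $k/2\le\rho(H)\le p$. Once a type $i$ is fixed, we write $\rho=\rho(g_i^k)$.

### 2.2 Random Walk and Markov Chain

The lazy walk stays in place with probability $1/2$ and otherwise moves to a uniform neighbor. Its stationary distribution is $\pi(v)=d_v/2m$, and its transition matrix $P$ has eigenvalues in $[0,1]$. The *relaxation time* is $t_{\rm rel}=1/(1-\eta)$, where $\eta$ is the second largest eigenvalue. The following facts are standard [14, Chapters 12–13].

- $t_{\rm rel}/2$ is the least $K$ such that $\min_{a}\sum_vd_v(f(v)-a)^2\le K\sum_{uv\in E}(f(u)-f(v))^2$ for all $f:V\to\mathbb R$.
- After $j$ steps from any node, the variation distance to $\pi$ is at most $\sqrt{2m}\,e^{-j/t_{\rm rel}}$.
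- The mixing time $\tau=\tau(1/8)$ of the lazy walk satisfies $t_{\rm rel}-1\le\tau=O(t_{\rm rel}\log N)$. If the simple walk has mixing time $\tau'$, then $t_{\rm rel}\le2(\tau'+1)$.

**Segments.** Let $s\ge1$ and $t\ge t_{\rm rel}$ be integers. To draw a *segment* $X_1,\dots,X_s$, run the lazy walk for $2st$ steps and let $X_j$ be its position at time $(s+j)t$. From any start, its law is within $Ne^{-s}$ of that of a *stationary segment*, whose walk starts from $\pi$.

**Lemma 1.** *A stationary segment has the following properties.*

1. *For $f:V\to\mathbb R$, $\ \mathrm{Var}\big[\frac1s\sum_jf(X_j)\big]\le\frac3s\,\mathbb E_\pi[f^2]$.*
2. *For $f:V\to[0,1]$, $\ \mathbb E\prod_j(1-f(X_j))\le\exp(-s\,\mathbb E_\pi[f]/2)$.*
3. *The set $A=\{X_1,\dots,X_s\}$ satisfies $\mathbb E[1/\pi(A)]\le1+3N/s$.*

These are routine spectral estimates, proved in Appendix A.

## 3. General Framework

### 3.1 Basic Idea

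Order the nodes by degree, breaking ties by identifier. The *root* of a node set is its largest element. Let $r_i(v)$ count the induced copies of $g_i^k$ with root $v$, and let $r(v)=\sum_ir_i(v)$.

Under $\pi$, the function $r_i(v)/d_v$ has mean $C_i^k/2m$. Its variance comes from the nodes where it is large. We first find a set $A$ that contains most of these nodes, and then treat $A$ as a single supernode. The walk alone finds a node at a rate proportional to its degree, which is too slow. We therefore also search around the nodes it visits.

***Example:*** Plant a clique on $y$ nodes in a sparse graph. A stationary sample hits a given clique node with probability about $y/m$, but hits the clique with probability about $y^2/m$. A short search from any clique node then finds the given node.

### 3.2 Sampling from a Root

**Lemma 2.** *There is a procedure $\mathrm{Grow}(v)$ that makes $O(1)$ local queries, returns each connected $k$-set with root $v$ with probability exactly $1/(p!\,d_v^p)$, and otherwise fails. Moreover,*

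$$
r(v)\le p!\,d_v^p,\qquad \frac{M}{kp^p}\le C^k\le p!\,M.\tag{3}
$$

*Proof.* Put $v_1=v$. For $j=1,\dots,p$, choose $u$ uniformly from $v_1,\dots,v_j$. With probability $d_u/d_v$, let $v_{j+1}$ be a uniform neighbor of $u$, and otherwise fail. Also fail if $v_{j+1}$ has appeared before or is larger than $v$ in the order.

Every successful sequence of choices has probability $\prod_j1/(jd_v)$. Each connected $k$-set $S$ with root $v$ arises from $\mu(S)\ge1$ sequences, and $\mu(S)$ can be computed from $v$ and the subgraph induced by $S$. Return $S$ with probability $1/\mu(S)$. This proves the first claim and both upper bounds in (3).

Every node $v$ belongs to at least $(d_v/p)^p$ connected $k$-sets. If $d_v\ge p$, take $v$ with any $p$ of its neighbors. Otherwise one set suffices, and it exists because $G$ is connected. Summing over $v$ gives $kC^k\ge M/p^p$. ∎

### 3.3 Probes and Visibility

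Fix a *reference degree* $D\ge1$. Let $\lambda(z)$ be the power of two with $\lambda(z)/2<d_z\le\lambda(z)$.

**Definition 2.** With $\lambda=\lambda(z)$, the procedure $\mathrm{Probe}(z)$ is the following branching process.

- Generation $0$ consists of $\mathrm{Poisson}((\lambda/D)^{p-1})$ particles at $z$.
- Independently, each particle at a node $u$ has $\mathrm{Poisson}(d_u/\lambda)$ children, placed at independent uniform neighbors of $u$.
- The process ends with generation $p-1$. It *marks* $z$ and every node that receives a particle.

Each particle costs $O(1)$ local queries.

**Lemma 3.** *For $z\sim\pi$, the expected number of particles in $\mathrm{Probe}(z)$ is at most $k2^pM/(2mD^{p-1})$.*

**Definition 3.** Let $\phi_v(z)$ be the probability that $\mathrm{Probe}(z)$ marks $v$. The *visibility* of $v$ is $\sigma_v=\sum_zd_z\phi_v(z)$.

A probe from a stationary node thus marks $v$ with probability $\sigma_v/2m$. Note that $\sigma_v\ge d_v$.

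**Theorem 4.** *For every $D\ge1$, every type $i$ and every node $v$,*

$$
r_i(v)=O\big(d_v\,D^{p-\rho}\,\sigma_v^{\rho-1}\big).
$$

Both statements are proved in Appendix B.

***Remarks:*** Without probes, (3) gives only $r_i(v)/d_v=O(d_v^{p-1})$. Theorem 4 replaces the degree by the visibility and lowers its exponent to $\rho-1$. The choice $D^{p-1}\approx M/2m$ makes probes cheap. With this choice, the factor $D^{p-\rho}$ is absorbed when we divide by $C_i^k=\Theta(c_i^kM)$.

### 3.4 The Estimator

**Algorithm 1** (input: integers $s$ and $t$).

1. Draw a segment $X_1,\dots,X_s$, and define $D$ by $D^{p-1}=\frac1s\sum_jd_{X_j}^{p-1}$.
2. Draw a segment $Z_1,\dots,Z_s$ and run $\mathrm{Probe}(Z_j)$ independently for each $j$. Stop probing if the total number of particles would exceed $100k2^ks$. Let $A$ consist of the $Z_j$ and all marked nodes.
3. Draw a segment $Y_1,\dots,Y_s$ and set
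$$
\omega(v)=\frac{|\{j:Y_j\in A\}|}{s\,\mathrm{vol}(A)}\quad(v\in A),\qquad
\omega(v)=\frac{|\{j:Y_j=v\}|}{s\,d_v}\quad(v\notin A).
$$
4. Independently $s$ times, choose $v$ with probability proportional to $\omega(v)d_v^p$ and run $\mathrm{Grow}(v)$.
5. For each $i$, output the fraction $\hat c_i^k$ of the returned sets that induce $g_i^k$, or $0$ if no set was returned.

The weights are supported on $O(s)$ known nodes. If the third segment is stationary, then $\mathbb E[\omega(v)\mid A]=1/2m$ for every $v$. Hence we need neither $m$ nor the probability that a node enters $A$.

**Bound on sample size.** Define

$$
s_*=\frac{N}{(\epsilon^2cN)^{1/\rho}}+\frac{N}{(\epsilon^2N)^{1/(k-1)}}.
$$

**Theorem 5.** *For every $k\ge3$ there is a constant $\xi$ with the following property. Suppose that $|V|\le N$, $t_{\rm rel}\le t$, $0<c\le c_i^k$ and $0<\epsilon\le1$. Algorithm 1 makes $O(st)$ local queries, and*

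$$
\Pr\big[(1-\epsilon)c_i^k\le\hat c_i^k\le(1+\epsilon)c_i^k\big]\ge0.9
$$

*under either of the following conditions:*

*(a) $\epsilon^2cN\ge1$ and $s\ge\xi s_*$;*

*(b) $s\ge\xi\big(m\Delta^{k-2}/(\epsilon^2C_i^k)+\log N\big)$.*

*For $0<\delta\le1/3$, the median of $O(\log(1/\delta))$ independent runs has this accuracy with probability at least $1-\delta$.*

***Remarks:*** The proof is in Appendix C. Part (a) is the main result. Part (b) shows that the same algorithm keeps the usual guarantee on graphs without hubs. Since $t_{\rm rel}=O(\tau)$, both parts also hold with the mixing time of $G$ in place of the relaxation time.

## 4. Lower Bound

Let $\mathcal Q_i(N,t,c,\epsilon)$ be the least worst-case number of list queries needed to estimate $c_i^k$ within a factor $1\pm\epsilon$ with probability at least $2/3$. The algorithm knows the four parameters. It must succeed from any start node of any connected graph with $|V|\le N$, $t_{\rm rel}\le t$ and $c_i^k\ge c$.

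**Theorem 6.** *For every $k\ge3$ there are positive constants $K_0,c_0,\epsilon_0$ such that the following holds for $N,t\ge K_0$, $0<c\le c_0$ and $0<\epsilon\le\epsilon_0$. For every type $i$,*

$$
\mathcal Q_i=\Omega\Big(\min\Big\{N,\ \frac{tN}{(\epsilon^2N)^{1/(k-1)}}\Big\}\Big).
$$

*If $g_i^k$ is not a path, then also*

$$
\mathcal Q_i=\Omega\Big(\min\Big\{N,\ \frac{tN}{(\epsilon^2cN)^{1/\rho}}\Big\}\Big).
$$

The proof is in Appendix D. It attaches about $\epsilon^{-2}$ gadgets of volume $L$ to an expander, each by about $L/t$ edges. Star gadgets perturb the denominator of $c_i^k$, and blow-ups of $g_i^k$ perturb the numerator.

**Corollary 7.** *In the range of Theorem 6, every graphlet other than the path satisfies*

$$
\mathcal Q_i(N,t,c,\epsilon)=\Theta\big(\min\{N,\ t\,s_*\}\big).
$$

*Proof.* The lower bound is Theorem 6. The whole graph can be read with $N$ list queries. If $ts_*<N$, then $\epsilon^2cN\ge1$ and Theorem 5(a) applies. ∎

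***Remarks:*** For paths the same formula holds when $c\ge(\epsilon^2N)^{\rho/p-1}$, since the second term of $s_*$ then dominates. If the graph class is defined by a bound $\tau$ on the lazy mixing time, with $\tau/\log N$ at least a large constant, then $\min\{N,\tau s_*\}$ is optimal up to a factor $O(\log N)$. This follows from Section 2.2.

## 5. Comparison with Competing Methods

**Proposition 8.** *Let $G$ have $N$ nodes, one of degree $\lceil N^{1/p}\rceil$ and all others of bounded degree, and let $c_i^k=c>0$. For every $d\in\{1,\dots,k-1\}$, the quantity $W\tau/(\Lambda\epsilon^2)$ in (1) is $\Omega(N^{1-1/p}/(\epsilon^2c))$.*

The proof is in Appendix E. On these graphs $C^k=\Theta(N)$. The variance bound of [15] therefore gives the same order, and the bound of [6] for $1/(\epsilon^2c)$ samples is no smaller. Such graphs can have $t_{\rm rel}=O(1)$, as when a hub is added to a bounded-degree expander. In that case the guarantees compare as follows, for constant $\delta$ and $\epsilon^2cN\ge1$.

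| Graphlet | $\rho$ | Bounds of [6, 7, 15], at least | Theorem 5 |
|---|---|---|---|
| triangle | $3/2$ | $N^{1/2}/(\epsilon^2c)$ | $N^{1/3}(\epsilon^2c)^{-2/3}+N^{1/2}\epsilon^{-1}$ |
| 4-node star | $3$ | $N^{2/3}/(\epsilon^2c)$ | $N^{2/3}(\epsilon^2c)^{-1/3}$ |
| other 4-node graphlets | $2$ | $N^{2/3}/(\epsilon^2c)$ | $N^{1/2}(\epsilon^2c)^{-1/2}+N^{2/3}\epsilon^{-2/3}$ |
| 5-node clique or cycle | $5/2$ | $N^{3/4}/(\epsilon^2c)$ | $N^{3/5}(\epsilon^2c)^{-2/5}+N^{3/4}\epsilon^{-1/2}$ |

***Example:*** For 4-node cliques with $c=N^{-1/3}$ and constant $\epsilon$, the earlier bounds are $\Omega(N)$ and ours is $O(N^{2/3})$.

Our optimality statement concerns the worst case. On a particular graph, a walk on $G^{(d)}$ or a specialized counter may need fewer queries.

## 6. Conclusion

We determined the query complexity of estimating a graphlet concentration by crawling, up to a factor depending only on $k$, for every graphlet other than the path. The shape of the graphlet enters only through its fractional edge cover number. The complexity for rare paths and the optimal dependence on $\delta$ remain open. We have not optimized the constants or evaluated the estimator experimentally.

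## Appendix A. Proof of Lemma 1

The segment has transition matrix $P^t$, whose nontrivial eigenvalues lie in $[0,1/2]$. The covariance at lag $j$ is therefore at most $2^{-j}\mathbb E_\pi[f^2]$. Summing over lags proves part 1.

For part 2, work in $L^2(\pi)$. Let $u=\sqrt{1-f}$ and let $\mathbf U$ be multiplication by $u$. The expectation equals $\langle u,(\mathbf UP^t\mathbf U)^{s-1}u\rangle$. For a unit vector $y$,

$$
0\le\langle uy,P^t(uy)\rangle\le\tfrac12\|uy\|^2+\tfrac12\langle u,y\rangle^2\le1-\tfrac12\mathbb E_\pi[f].
$$

Since $\|u\|^2=1-\mathbb E_\pi[f]$, the expectation is at most $(1-\mathbb E_\pi[f]/2)^s$.

For part 3, let $n_v=|\{j:X_j=v\}|$. Cauchy–Schwarz gives $s^2\le\pi(A)\sum_vn_v^2/\pi(v)$, and part 1 gives $\mathbb E[n_v^2]\le s^2\pi(v)^2+3s\pi(v)$. Hence $\mathbb E[1/\pi(A)]\le\sum_v(\pi(v)+3/s)\le1+3N/s$. ∎

## Appendix B. Analysis of the Probes

### B.1 Proof of Lemma 3

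Let $w_\ell(z)$ be the number of walks of length $\ell$ from $z$. For $0\le\ell\le p-1$, generation $\ell$ has expected size $D^{1-p}\lambda(z)^{p-1-\ell}w_\ell(z)$. Its average under $\pi$ is at most

$$
\frac{2^{p-1-\ell}}{2mD^{p-1}}\sum_zd_z^{p-\ell}w_\ell(z).
$$

The sum counts homomorphisms into $G$ from a $k$-node tree, namely a path of length $\ell$ with $p-\ell$ leaves added at one end. There are at most $kM$ of these. Indeed, choose a tree node whose image has the largest degree, choose its image $v$, and extend in at most $d_v^p$ ways. Summing over $\ell$ finishes the proof. ∎

### B.2 A Counting Lemma

Let $H$ be a connected $k$-node graph and let $\rho=\rho(H)$. Number its nodes $1,\dots,k$ in nondecreasing distance from node $1$. Every node $j>1$ then has an earlier neighbor, and every node $j<k$ is within distance $p-1$ of node $1$.

**Lemma 9.** *Let $1\le\beta\le\min\{d,\lambda\}$ be real numbers, and let $U\subseteq V$ satisfy $\mathrm{vol}(U)\le d\lambda$. Let $\mathcal F$ be a set of homomorphisms $H\to G$ such that:*

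- *all image nodes have degree at most $d$;*
- *for each $j<k$, either $f(j)\in U$ for all $f\in\mathcal F$, or $d_{f(j)}\le\lambda$ for all $f\in\mathcal F$;*
- *all members of $\mathcal F$ agree on a set $I\ni1$.*

*Then*

$$
|\mathcal F|\le\beta^{k-|I|}\,(d\lambda/\beta^2)^{\rho}\,(\beta/\lambda).\tag{4}
$$

*If some $w\in I\setminus\{1\}$ has an image of degree at most $\lambda$, then*

$$
|\mathcal F|\le\beta^{k-|I|}\,(d\lambda/\beta^2)^{\rho-1}.\tag{5}
$$

*Proof.* Assume that $\mathcal F$ is nonempty and choose $f\in\mathcal F$ uniformly. Let $h_j$ be the entropy of $f(j)$ conditional on $f(1),\dots,f(j-1)$. Then $\log|\mathcal F|=\sum_{j\notin I}h_j$. Also $h_j\le\log d$ for $j>1$, because $j$ has an earlier neighbor.

We claim that every edge $jj'$ of $H$ with $j<j'$ satisfies

$$
h_j+h_{j'}\le\log(d\lambda).\tag{6}
$$

If $f(j)$ always lies in $U$, the left side is at most the entropy of $(f(j),f(j'))$, a pair that takes at most $\mathrm{vol}(U)$ values. Otherwise $h_{j'}\le\log\lambda$, and (6) follows again.

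Put $b_j=\max\{0,h_j-\log\beta\}$ for $j\notin I$, and $b_1=\log(\lambda/\beta)$. When proving (5), put $b_w=\log(d/\beta)$. Give all other nodes of $I$ weight zero. All weights are nonnegative, and $b_j\le\log(d/\beta)$ for $j\ne1$.

Let $\Gamma=\log(d/\beta)+\log(\lambda/\beta)$. The weights of the two ends of any edge sum to at most $\Gamma$:

- This is immediate if one end is node $1$ or has weight zero.
- Suppose that one end is $w$ and the other is $j\notin I$. Since $f(w)$ is fixed, $f(j)$ takes at most $\lambda$ values, so $b_j\le\log(\lambda/\beta)$.
- If both ends lie outside $I$ and have positive weight, apply (6).

Definition 1 now gives $\sum_jb_j\le\rho\Gamma$. Therefore

$$
\log|\mathcal F|\le(k-|I|)\log\beta+\rho\Gamma-\sum_{j\in I}b_j,
$$

which is (4) or (5). ∎

### B.3 Proof of Theorem 4

Fix $v$, and write $d=d_v$ and $\sigma=2^p\sigma_v\ge2d$. If $d\le D$, then (3) gives

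$$
r_i(v)\le p!\,d\cdot d^{p-\rho}d^{\rho-1}\le p!\,dD^{p-\rho}\sigma_v^{\rho-1}.
$$

Assume from now on that $d>D$. Let

$$
U=\{z:\phi_v(z)\ge2^{-p}\}.
$$

Then $v\in U$ and $\mathrm{vol}(U)\le\sigma$.

**Step 1: walks to $v$ from outside $U$.** Fix a power of two $\lambda\ge D$. Define

$$
\gamma_0(u)=\mathbf 1\{u=v\},\qquad
\gamma_\ell(u)=\min\Big\{1,\ \frac1\lambda\sum_{u'\sim u}\gamma_{\ell-1}(u')\Big\}.
$$

Let $\psi_\ell(u)$ be the probability that one particle at $u$, branching with parameter $\lambda$, has a descendant at $v$ exactly $\ell$ generations later. Then $\psi_0=\gamma_0$, and Poisson thinning gives

$$
\psi_\ell(u)=1-\exp\Big(-\frac1\lambda\sum_{u'\sim u}\psi_{\ell-1}(u')\Big).
$$

Since $1-e^{-x}\ge\frac12\min\{1,x\}$, induction yields $\psi_\ell\ge2^{-\ell}\gamma_\ell$. For $\lambda(z)=\lambda$ and $\ell\le p-1$, it follows that

$$
\phi_v(z)\ge1-\exp\big(-(\lambda/D)^{p-1}\psi_\ell(z)\big)\ge2^{-p}\min\{1,(\lambda/D)^{p-1}\gamma_\ell(z)\}.
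$$

If also $z\notin U$, the minimum is less than $1$. Thus $\gamma_\ell(z)<1$ and $(\lambda/D)^{p-1}\gamma_\ell(z)\le2^p\phi_v(z)$. Multiplying by $d_z>\lambda/2$ and summing gives

$$
\sum_{z\notin U,\ \lambda(z)=\lambda}\gamma_\ell(z)\le2\sigma D^{p-1}\lambda^{-p}.\tag{7}
$$

For $1\le a\le\ell\le p-1$, call a walk $u_0,\dots,u_a$ a *$(\lambda,\ell,a)$-stem* if

$$
u_0\notin U,\qquad\lambda(u_0)=\lambda,\qquad\gamma_{\ell-j}(u_j)<1\ \text{ for }j<a,\qquad\gamma_{\ell-a}(u_a)=1.
$$

Because $\gamma_0(v)=1$, every walk of length $\ell$ to $v$ from a node $z\notin U$ with $\lambda(z)=\lambda$ begins with a stem.

Before the last node of a stem, the truncation at $1$ in the recursion for $\gamma$ is inactive. Expanding the recursion therefore shows that each $(\lambda,\ell,a)$-stem from $z$ contributes a separate term $\lambda^{-a}$ to $\gamma_\ell(z)$. By (7),

$$
\#\{(\lambda,\ell,a)\text{-stems}\}\le2\sigma D^{p-1}\lambda^{-(p-a)}.\tag{8}
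$$

**Step 2: tame homomorphisms.** Let $H=g_i^k$. Choose the node of $H$ that corresponds to $v$, in one of $k$ ways, and number the nodes from it as in B.2. It suffices to count homomorphisms $f$ with $f(1)=v$ whose image nodes all have degree at most $d$. At the cost of a factor $2^k$, we may also fix the set $f^{-1}(U)$.

Put $\lambda_0=D\sigma/d\ge D$, so that $\mathrm{vol}(U)\le d\lambda_0$. Call $f$ *tame* if every $j<k$ has $f(j)\in U$ or $d_{f(j)}\le\lambda_0$. Apply (4) with $\lambda=\lambda_0$, $\beta=D$ and $I=\{1\}$. The number of tame homomorphisms is at most

$$
D^p(\sigma/D)^\rho(d/\sigma)=dD^{p-\rho}\sigma^{\rho-1}.
$$

**Step 3: the other homomorphisms.** If $f$ is not tame, choose $w<k$ with $f(w)\notin U$ and $d_{f(w)}$ as large as possible. Then $w\ne1$, and $\lambda=\lambda(f(w))$ satisfies $\lambda_0<\lambda<2d$. Every $j<k$ with $f(j)\notin U$ has $d_{f(j)}\le\lambda$.

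For each $w$, fix a shortest path in $H$ from $w$ to $1$. Its length $\ell$ is at most $p-1$, so its image under $f$ begins with a $(\lambda,\ell,a)$-stem for some $a\le\ell$. Group the homomorphisms by $w$, $\lambda$, $a$ and this stem. The members of a group agree on a set $I$ of at least $a+1$ nodes that contains $1$ and $w$.

Take $\beta=D\sqrt{\lambda/\lambda_0}\ge1$. We have $\beta\le\lambda$ because $D^2\le\lambda\lambda_0$. We have $\beta\le d$ because $\beta^2=D\lambda d/\sigma$ with $D<d$ and $\lambda<2d\le\sigma$. Finally, $d\lambda/\beta^2=\sigma/D$. By (5), each group has at most $\beta^{p-a}(\sigma/D)^{\rho-1}$ members.

Now use (8) and $p-a\ge1$. For fixed $w,\lambda,a$, the number of homomorphisms is at most

$$
2\sigma D^{p-1}\Big(\frac\beta\lambda\Big)^{p-a}\Big(\frac\sigma D\Big)^{\rho-1}
\le2\sigma D^{p-1}\,\frac\beta\lambda\,\Big(\frac\sigma D\Big)^{\rho-1}
=2dD^{p-\rho}\sigma^{\rho-1}\sqrt{\frac{\lambda_0}{\lambda}}.
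$$

The last factor has a bounded sum over the powers of two $\lambda>\lambda_0$, and there are $O(1)$ choices of $w$ and $a$. Together with Step 2, this proves the theorem. ∎

## Appendix C. Proof of Theorem 5

The segments use $O(st)$ queries. The probes and the calls to Grow use $O(s)$ queries.

Under either condition, $Ne^{-s}\le0.01$ when $\xi$ is large. At a cost of $0.03$ in probability, we may thus assume that the three segments are independent and stationary. We first treat (a). Since $\epsilon^2cN\ge1$ and $p\ge2$, the assumption on $s$ implies

$$
s\ge\xi\max\Big\{N^{1-1/p},\ \frac{\sqrt N}{\epsilon},\ \frac1{\epsilon^2c}\Big\}.\tag{9}
$$

**The reference degree.** Define $D_*$ by $D_*^{p-1}=M/2m=\mathbb E_\pi[d_v^{p-1}]$. By (2), $2m/D_*\le N$. Since $\Delta\le M^{1/p}$,

$$
\frac{\mathbb E_\pi[d_v^{2p-2}]}{D_*^{2p-2}}\le\frac{2m\Delta^{p-1}}{M}\le\frac{2m}{M^{1/p}}\le N^{1-1/p}.
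$$

By Lemma 1, (9) and Chebyshev's inequality, $D^{p-1}/D_*^{p-1}\in[1/2,2]$ with probability at least $0.99$. Fix such a $D$, and note that $D\ge1$.

By Lemma 3, the probes would create at most $k2^ks$ particles in expectation if they were never stopped. They are therefore stopped with probability at most $0.01$. We analyze the algorithm without this stopping rule and add $0.01$ to the failure probability.

**The weights.** Put

$$
R_i=\sum_v\omega(v)r_i(v),\qquad R=\sum_v\omega(v)r(v),\qquad T=\sum_v\omega(v)d_v^p.
$$

Then $R_i=\frac1s\sum_jF(Y_j)$, where $F(v)=r_i(v)/d_v$ outside $A$, and $F$ takes the constant value $\sum_{u\in A}r_i(u)/\mathrm{vol}(A)$ on $A$. As $\mathbb E_\pi[F]=C_i^k/2m$, part 1 of Lemma 1 gives

$$
\mathbb E\Big[\Big(\frac{2mR_i}{C_i^k}-1\Big)^2\,\Big|\,A\Big]
\le\frac{6m}{s\,(C_i^k)^2}\sum_{v\notin A}\frac{r_i(v)^2}{d_v}+\frac3{s\,\pi(A)}.\tag{10}
$$

The set $A$ contains every $Z_j$. By part 3 of Lemma 1 and (9), the last term has expectation at most $3/s+9N/s^2=O(\epsilon^2/\xi)$.

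Part 2 of Lemma 1, applied to $\phi_v$, gives $\Pr[v\notin A]\le e^{-s\sigma_v/4m}$. We also have $\sup_{x>0}x^{\rho-1}e^{-sx/4m}=O((m/s)^{\rho-1})$. Theorem 4 then yields

$$
\mathbb E\sum_{v\notin A}\frac{r_i(v)^2}{d_v}
=O\Big(D^{p-\rho}\sum_vr_i(v)\,\sigma_v^{\rho-1}e^{-s\sigma_v/4m}\Big)
=O\big(D_*^{p-\rho}(m/s)^{\rho-1}C_i^k\big).
$$

By (3), $C_i^k=\Omega(cM)=\Omega(c\,mD_*^{p-1})$. The first term of (10) therefore has expectation

$$
O\Big(\frac{D_*^{p-\rho}m^\rho}{s^\rho C_i^k}\Big)
=O\Big(\frac{(m/D_*)^{\rho-1}}{c\,s^\rho}\Big)
=O\Big(\frac{N^{\rho-1}}{c\,s^\rho}\Big)=O(\epsilon^2/\xi),
$$

where the last step uses the first term of $s_*$.

For $R$, use $r(v)\le p!\,d_v\sigma_v^{p-1}$, which follows from (3). The same calculation applies with $p$ in place of $\rho$ and $1$ in place of $c$. Its first term is $O(N^{p-1}/s^p)=O(\epsilon^2/\xi)$, by the second term of $s_*$.

Finally, $\mathbb E[T]=M/2m$. For large $\xi$, the inequalities of Chebyshev and Markov show that, except with probability $0.03$,

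$$
R_i\in\Big(1\pm\frac\epsilon{10}\Big)\frac{C_i^k}{2m},\qquad
R\in\Big(1\pm\frac\epsilon{10}\Big)\frac{C^k}{2m},\qquad
T\le\frac{100M}{2m}.\tag{11}
$$

**The final samples.** Condition on weights that satisfy (11). By Lemma 2, a trial returns some set with probability $R/(p!\,T)$. It returns a copy of $g_i^k$ with probability $R_i/(p!\,T)=\Omega(c_i^k)$.

The trials are independent and $s=\Omega(\xi/(\epsilon^2c_i^k))$. Except with probability $0.02$, both counts are therefore within a factor $1\pm\epsilon/10$ of their means. By (11), their ratio then lies in $(1\pm\epsilon)c_i^k$. The failure probabilities sum to at most $0.1$, which proves (a).

**Condition (b).** Condition on whatever set $A$ the algorithm produces. By (3), $F\le p!\,\Delta^{p-1}$, so the left side of (10) is $O(m\Delta^{p-1}/(sC_i^k))=O(\epsilon^2/\xi)$. The same holds for $R$, and (11) follows as before. Moreover $1/c_i^k\le p!\,M/C_i^k=O(m\Delta^{p-1}/C_i^k)$, so the analysis of the final samples also applies.

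The statement about medians follows from Hoeffding's inequality. ∎

## Appendix D. Proof of Theorem 6

### D.1 Construction

**Base graphs.** For every large even $n$, there is a 3-regular graph $X$ on $n$ nodes whose second adjacency eigenvalue is at most $2.9$ [12]. From $X$ we form three graphs.

- To obtain $B_1$, replace each edge of $X$ by a path of $k$ edges, and hang a path of $k+1$ edges from each node of $X$. This graph has no cycle of length at most $k$.
- $B_2$ is the line graph of $B_1$. It has no induced $K_{1,3}$.
- To obtain $B_3$, start from $B_1$ and attach to each node of $X$ a new copy of every $k$-node graphlet, each by one edge.

A graphlet other than the path either contains a cycle or is a tree containing an induced $K_{1,3}$. It is therefore absent from $B_1$ or from $B_2$.

Each base graph $B$ has bounded degree and $\Theta(n)$ nodes. It has $n$ disjoint pendant paths, each consisting of at least $k$ nodes of degree at most two. We call their free ends *ports*. If $\bar f$ is the average of $f$ over $B$, then

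$$
\sum_{v\in B}(f(v)-\bar f)^2=O\Big(\sum_{uv\in E(B)}(f(u)-f(v))^2\Big).\tag{12}
$$

To see this, partition $B$ into connected parts of bounded size, indexed by the nodes of $X$, so that parts with adjacent indices are joined by an edge. Choose a representative in each part, and apply the spectral gap of $X$ to the values of $f$ at the representatives. Join each node to its representative, and join representatives of adjacent parts, by paths of bounded length and bounded overlap. Cauchy–Schwarz along these paths gives (12).

**Gadgets.** Let $L$ be a positive integer. There are two gadgets, each with a distinguished *hub* $h$.

- The *star gadget* is $K_{1,L}$ with center $h$.
- For the *blow-up gadget*, take an optimal solution $(x_j)$ of Definition 1 for $g_i^k$. Replace each node $j$ by an independent set of size $\lceil L^{x_j}\rceil$, and each edge by a complete bipartite graph. The result has $O(L)$ edges and at least $L^\rho$ induced copies of $g_i^k$. Add a new node $h$. Join each node of the blow-up to $h$ by as many new paths of length two as its degree in the blow-up.

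Each gadget $\mathsf F$ has $O(L)$ nodes and edges, and satisfies

$$
\sum_{u\in\mathsf F}d_u(f(u)-f(h))^2\le6\sum_{uv\in E(\mathsf F)}(f(u)-f(v))^2.\tag{13}
$$

This is clear for the star. In the blow-up, each added path $u,y,h$ accounts for $2(f(u)-f(h))^2+2(f(y)-f(h))^2$ on the left. This is at most six times the sum of the squared differences along the path.

**The instances.** Let $1\le b\le L\le n$. Group the ports into $n'=\lfloor n/b\rfloor$ disjoint *sites* of size $b$. For $\mathbf x\in\{0,1\}^{n'}$, form $G_{\mathbf x}$ from $B$ as follows. For each $j$ with $\mathbf x_j=1$, add a copy of the gadget and join its hub to all ports of site $j$.

**Lemma 10.** *There is a constant $K_1\ge1$ such that $t_{\rm rel}(G_{\mathbf x})\le K_1L/b$ for all $\mathbf x$.*

*Proof.* Let $\mathcal E=\sum_{uv\in E(G_{\mathbf x})}(f(u)-f(v))^2$, and let $\bar f$ be the average over $B$. By Section 2.2, it suffices to show that $\sum_vd_v(f(v)-\bar f)^2=O(L/b)\,\mathcal E$.

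The base nodes contribute $O(\mathcal E)$ by (12). A gadget $\mathsf F$ attached at a site $S$ contributes at most

$$
2\sum_{u\in\mathsf F}d_u(f(u)-f(h))^2+O(L)\,(f(h)-\bar f)^2,
$$

and

$$
(f(h)-\bar f)^2\le\frac2b\sum_{u\in S}\big[(f(h)-f(u))^2+(f(u)-\bar f)^2\big].
$$

The gadgets are disjoint, as are the sites. Summing over them and applying (12) and (13) proves the claim. ∎

### D.2 Counting the Gadgets

We need the following standard lower bound, where $|\mathbf x|$ is the number of ones in $\mathbf x$.

**Lemma 11.** *Let $q\ge1$ be an integer with $4q^2\le n'$. Distinguishing $|\mathbf x|=q^2$ from $|\mathbf x|=q^2+q$ with success probability $2/3$ requires more than $n'/100$ bit queries.*

*Proof.* Suppose that an algorithm reads at most $n'/100$ distinct bits. Choose $\mathbf x$ uniformly with the given weight. Stop the algorithm once it has seen at least $q^2/2$ ones. The expected number of ones read is at most $q^2/50$, so this happens with probability at most $0.04$ in either case.

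Suppose that $j$ bits have been read and $y<q^2/2$ of them are ones. In the two cases, the next bit is one with probabilities

$$
\nu=\frac{q^2-y}{n'-j},\qquad \nu'=\frac{q^2+q-y}{n'-j}\le\frac23.
$$

The Kullback–Leibler divergence between these two laws is at most

$$
\frac{(\nu-\nu')^2}{\nu'(1-\nu')}\le\frac6{n'-j}\le\frac8{n'}.
$$

By the chain rule and Pinsker's inequality, the stopped transcripts are within variation distance $0.2$. The acceptance probabilities of the original algorithm thus differ by at most $0.28<1/3$, a contradiction. ∎

Choose an even $n=\Theta(N)$ such that every base graph has at most $N/2$ nodes. Let $L_0$ be a large integer constant, and consider integers satisfying

$$
q\ge1,\qquad L\ge L_0,\qquad q^2L^p\le n.\tag{14}
$$

Put $J=q^2$ and $J'=q^2+q$. Assume that $t\ge K_1$, and take $b=\lceil K_1L/t\rceil\le L$.

By Lemma 10, all instances have $t_{\rm rel}\le t$. Condition (14) gives $q^2L\le n/L_0$. For large $L_0$, the instances with $|\mathbf x|\le J'$ therefore have at most $N$ nodes, and $n'\ge n/(2L)\ge4q^2$.

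Start the crawler at a fixed base node. The neighbor list of a port depends on at most one bit of $\mathbf x$, and the lists of the other base nodes depend on none. A gadget node can be queried only after a port of its site has been queried, and its list reveals no further bit. Each list query can thus be simulated with at most one bit query. By Lemma 11, distinguishing $|\mathbf x|=J$ from $|\mathbf x|=J'$ requires

$$
\Omega(n')=\Omega\big(\min\{N,\ tN/L\}\big)\tag{15}
$$

list queries.

### D.3 Separating the Concentrations

**Lemma 12.** *If $L_0$ is large enough, there is a constant $\kappa\in(0,1]$ such that the following holds under (14). The concentration $c_i^k(G_{\mathbf x})$ depends only on $|\mathbf x|$. In each case below, the larger of its values at $J$ and $J'$ is at least $1+\kappa/q$ times the smaller.*

1. *The base is $B_3$, the gadget is the star, and $q^2(2L)^p\ge n$. Then both values are at least $\kappa$.*
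2. *The base has no induced $g_i^k$ and the gadget is the blow-up. Then both values are at least $\kappa q^2L^\rho/n$.*

*Proof.* A connected $k$-set that meets a gadget lies within that gadget and the pendant paths of its site. Hence

$$
C^k=a+|\mathbf x|a',\qquad C_i^k=a_i+|\mathbf x|a_i',
$$

where $a,a_i$ are the counts in the base and $a',a_i'$ count the sets that meet one gadget. By (3), $a=\Theta(n)$ and $a'=O(L^p)$.

With $\theta(y)=ya'/(a+ya')$, the concentration at $|\mathbf x|=y$ is

$$
(1-\theta(y))\frac{a_i}{a}+\theta(y)\frac{a_i'}{a'}.\tag{16}
$$

By (14), $J'a'=O(a)$. Therefore $1-\theta(J')=\Omega(1)$ and

$$
\frac{\theta(J')}{\theta(J)}=1+\frac{1-\theta(J')}{q}=1+\Omega(1/q).\tag{17}
$$

In case 2, $a_i=0$, so (17) is the ratio of the two concentrations. Both are at least $Ja_i'/(a+Ja')=\Omega(q^2L^\rho/n)$.

In case 1, there are at least two graphlet types, and each occurs at least $n$ times in $B_3$. So $a_i/a$ is bounded away from $0$ and $1$, and both values of (16) are $\Omega(1)$.

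Every set that meets a star gadget contains its hub, which has $L+b\le2L$ branches. The sets that use $p$ branches are $\binom{L+b}{p}$ stars, and only $O(L^{p-1})$ sets use fewer. Thus $a'=\Theta(L^p)$, and $a_i'/a'$ is within $O(1/L)$ of $0$ or $1$. For large $L_0$, it follows that $|a_i'/a'-a_i/a|=\Omega(1)$.

The hypothesis $q^2(2L)^p\ge n$ gives $\theta(J)=\Omega(1)$, so $\theta(J')-\theta(J)=\Omega(1/q)$ by (17). The two values of (16) therefore differ by $\Omega(1/q)$. Since both are at most $1$, their ratio is $1+\Omega(1/q)$. ∎

**Choice of parameters.** Put $c_0=\kappa$ and $\epsilon_0=\kappa/4$, and take $K_0\ge K_1$ large. Set

$$
q=\min\Big\{\Big\lfloor\frac\kappa{4\epsilon}\Big\rfloor,\ \Big\lfloor\sqrt{n/L_0^p}\Big\rfloor\Big\}\ge1.
$$

Then $n/q^2=O(\max\{1,\epsilon^2N\})$. Also $(1+\epsilon)/(1-\epsilon)<1+\kappa/q$, so an estimate with relative error $\epsilon$ distinguishes the two values in Lemma 12.

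For the first bound, use case 1 with

$$
L_1=\lfloor(n/q^2)^{1/p}\rfloor=O\big(\max\{1,(\epsilon^2N)^{1/p}\}\big).
$$

Condition (14) holds, $q^2(2L_1)^p\ge n$, and both concentrations are at least $\kappa\ge c$. Equation (15) gives $\mathcal Q_i=\Omega(\min\{N,tN/L_1\})$, which is the first bound.

For the second bound, suppose that $g_i^k$ is not a path, and put

$$
L_2=\max\Big\{L_0,\ \Big\lceil\Big(\frac{cn}{\kappa q^2}\Big)^{1/\rho}\Big\rceil\Big\}=O\big(\max\{1,(\epsilon^2cN)^{1/\rho}\}\big).
$$

It suffices to show that $\mathcal Q_i=\Omega(\min\{N,tN/L_2\})$. If $L_2>L_1$, this follows from the first bound. Otherwise (14) holds with $L=L_2$. Use case 2 with a base from $\{B_1,B_2\}$ that has no induced $g_i^k$. Both concentrations are at least $c$, and (15) completes the proof. ∎

## Appendix E. Proof of Proposition 8

In [7], the states of $G^{(d)}$ for $d\ge2$ are the connected $d$-sets, adjacent when they share $d-1$ nodes, and $G^{(1)}=G$. The quantity $W$ is twice the number of edges of $G^{(d)}$, multiplied by the largest product of the degrees of the $p-d$ interior states of a walk with $k-d+1$ states. Further, $\Lambda=\min\{\alpha_i^kC_i^k,\ C^k\min_j\alpha_j^k\}$, where $\alpha_j^k=O(1)$ counts the walks of this kind that cover a copy of $g_j^k$. Here $\Delta=\lceil N^{1/p}\rceil$, and $\Lambda=O(cN)$ by (3).

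Let $d=1$. If $k\ge4$, no walk with $k$ nodes covers a star, so $\Lambda=0$ and the bound is infinite. If $k=3$, then $W=2m\Delta$ and $W/\Lambda=\Omega(\sqrt N/c)$.

Now let $2\le d\le p$. The graph $G^{(d)}$ has $\Omega(N)$ edges. There are $\Theta(\Delta^{d-1})$ states consisting of the hub and $d-1$ of its neighbors, and each is adjacent to $\Omega(\Delta)$ other such states. Hence $W=\Omega(N\Delta^{p-d})$, and the states containing the hub have volume $\Omega(\Delta^d)$.

Only $O(\Delta)$ nodes are within distance $d$ of the hub, so the states avoiding it have volume $\Omega(N)=\Omega(\Delta^d)$. Consider an edge between the two classes of states. Its end that avoids the hub contains a neighbor of the hub. There are $O(\Delta)$ such states, and each lies on at most $d$ crossing edges.

The cut therefore has conductance $O(\Delta^{1-d})$. The mixing time is at least a constant multiple of the inverse conductance [14, Chapter 7], so $\tau=\Omega(\Delta^{d-1})$. Altogether,

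$$
\frac{W\tau}{\Lambda}=\Omega\Big(\frac{\Delta^{p-1}}{c}\Big)=\Omega\Big(\frac{N^{1-1/p}}{c}\Big).\qquad∎
$$
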